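\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\bldG}{\boldsymbol{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf Perfect Functional Batch Codes and Bent Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A binary linear functional batch code of length $n$ and dimension $k$ that answers any $t$ queries from disjoint sets of at most $r$ symbols satisfies $t(2^k-1)\le\sum_{j=1}^r\binom nj$. We call the code perfect if equality holds, and we ask which codes are perfect. For $t,r\ge2$, we show that a perfect code has $r=2$, and that it is a simplex code, a once-punctured simplex code, or a code whose columns, together with zero, form the support of a bent function. Our main result is that, for all sufficiently large even $k$, every bent function gives a perfect code. Together with the recent proof of the Balister--Gy\H{o}ri--Schelp conjecture, this classifies the perfect codes of all sufficiently large dimensions. In particular, for large even $k$, the minimum length for $r=2$ and $t=2^{k-3}\pm2^{k/2-2}$ is exactly $2^{k-1}\pm2^{k/2-1}-1$.
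\end{abstract}

\section{Introduction}

Batch codes~\cite{IKOS} let several users of a storage system read data at the same time from disjoint sets of servers. In a functional batch code~\cite{ZEY}, each user may ask for an arbitrary linear combination of the information symbols. Oksner, Hollmann, Riet and Skachek~\cite{OHRS} studied such codes when every query is answered from at most $r$ symbols, and they bounded the length from below by counting labellings of the coordinates.

For a single query, their count is the sphere-covering bound, and the codes that meet it are the duals of the classical linear perfect codes. For two or more queries their count is never tight, but the sphere-covering bound has a natural $t$-fold version. This suggests a question that does not seem to have been asked: \emph{what are the perfect functional batch codes?}

One example is now known. The simplex code answers $2^{k-1}$ queries with $r=2$. This was conjectured in~\cite{HKRS}, and it follows from the recent proof~\cite{Z} of a conjecture of Balister, Gy\H{o}ri and Schelp~\cite{BGS}; see~\cite{EZ}. In this work, we show that for $t,r\ge2$ the only other candidates are the once-punctured simplex codes and the codes defined by bent functions. We then prove that \emph{every} bent function in a sufficiently large number of variables does give a perfect code. These codes have about half the length of the simplex code. To our knowledge, they are the first infinite family of exactly optimal codes with $r=2$ and $2\le t\le(1-c)2^{k-1}$, for a fixed $c>0$.

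The difficulty is that a perfect code has nothing to spare: each query has exactly $t$ small recovery sets, and one of them must survive the choices made for the other $t-1$ queries. General results on rainbow matchings lose $O(t^{15/16})$ queries here. We remove this loss for a class of evenly distributed column sets, which includes the supports of bent functions in large dimension. Our dimension threshold is an absolute constant that we do not compute. Below it, we settle the bent case only for $k=4$.

\section{Preliminaries and notation}

Throughout, $V=\ff_2^k$, $N=2^k$ and $[n]=\{1,\ldots,n\}$. A \emph{query} is a nonzero vector in $V$, and a \emph{batch} is a sequence of queries, possibly with repetitions. For a $k\times n$ matrix $\bldG$ over $\ff_2$ and $R\subseteq[n]$, we write $s(R)$ for the sum of the columns indexed by $R$. By~\cite[Theorem~3]{OHRS}, the following definition agrees with the one in terms of retrieval.

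\begin{definition}
The matrix $\bldG$ generates an $[n,k,t,r]$ \emph{functional batch code} if for every batch $(v_1,\ldots,v_t)$ there are pairwise disjoint sets $R_1,\ldots,R_t\subseteq[n]$ with $s(R_i)=v_i$ and $|R_i|\le r$ for all $i$. The number $r$ is the \emph{locality}. The least such $n$ is denoted by $n_{\min}(k,t,r)$.
\end{definition}

For locality two, we work with pairs of vectors. A \emph{$v$-pair} is a set $\{x,x+v\}$ with $v\ne0$. Distinct $v$-pairs are disjoint. For $D\subseteq V$, let $M_v(D)$ be the set of $v$-pairs contained in $D$, and let
\[
\tau(D):=\min_{v\ne0}|M_v(D)| .
\]
The \emph{density} of $D$ is $|D|/N$.

\begin{definition}
A set $D$ \emph{serves} the batch $(v_1,\ldots,v_t)$ if there are pairwise disjoint pairs $P_i\in M_{v_i}(D)$, $i\in[t]$.
\end{definition}

This property is invariant under translations of $D$. If $0\in D$, let $\bldG_D$ be the matrix whose columns are the nonzero elements of $D$. The pair $\{0,v\}$ then corresponds to the single column $v$. Hence, if $D$ serves every batch of $t$ queries, then $\bldG_D$ generates a $[|D|-1,k,t,2]$ functional batch code. Batches of equal queries show that this code cannot have $t>\tau(D)$.

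\begin{definition}
Let $k$ be even and $u=\pm2^{k/2-1}$. A set $D\subseteq V$ is a \emph{Hadamard difference set} if $|D|=2u^2+u$ and $|M_v(D)|=u(u+1)/2$ for every $v\ne0$.
\end{definition}

These sets are exactly the supports of the bent functions on $V$~\cite{Dillon,Rothaus}. They exist for every even $k$ and both signs of $u$: take the zero set of $x_1x_2+\cdots+x_{k-1}x_k$ and its complement.

\subsection*{Prior results}

Let $\theta_{t,r}(n)$ be the number of $t$-tuples of disjoint nonempty subsets of $[n]$ of size at most $r$. The bounds in~\cite{OHRS} come from the inequality $\theta_{t,r}(n)\ge(2^k-1)^t$. It is strict for $t\ge2$, because a batch of equal queries accounts for at least $t!$ tuples. For $r=2$ it gives~\cite[Theorem~8]{OHRS}
\begin{equation}\label{eq:ohrs}
n\ge\sqrt{2(2^k-1)}+3t/4-5/4 .
\end{equation}
A counting argument from~\cite{KRS}, stated in~\cite[Lemma~2.5]{EZ}, gives for any locality
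\begin{equation}\label{eq:krs}
n\ge2t(1-2^{-k}) .
\end{equation}

Serving a batch means finding a full rainbow matching for the matchings $M_{v_i}(D)$. Munh\'a Correia, Pokrovskiy and Sudakov~\cite[Theorem~1.5]{MPS} proved that this is possible when $t$ is large and each matching has at least $t+20t^{15/16}$ edges. Gao et al.~\cite{GRWW} conjectured that $t+2$ edges suffice. For a perfect code we have only $t$. Lember and Riet~\cite{LR} asked when batches of equal queries are the hardest ones. They proved local and asymptotic results for matrices with repeated columns.

We use the following three theorems. The second one is needed only for the simplex code and its puncturing.

\begin{theorem}[Mann~\cite{Mann}]\label{thm:mann}
If $2\le|D|\le N-2$ and $|M_v(D)|$ is the same for all $v\ne0$, then $k$ is even and $D$ is a Hadamard difference set.
\end{theorem}

\begin{theorem}[{Zabokritskiy~\cite[Theorem~1.1]{Z}}]\label{thm:bgs}
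For $k\ge2$, the set $V$ serves every batch of $N/2$ queries whose sum is zero.
\end{theorem}

\begin{theorem}[Pippenger and Spencer~\cite{PS}; see also~\cite{Kahn}]\label{thm:ps}
For every $\eta>0$ there is $\zeta>0$ with the following property. If every vertex of a $3$-uniform hypergraph lies in at most $\Delta$ edges, and any two vertices lie together in at most $\zeta\Delta$ edges, then the edges can be partitioned into at most $(1+\eta)\Delta$ matchings.
\end{theorem}

\section{Necessary conditions for perfect codes}

We begin with the standard sphere-covering argument.

\begin{lemma}\label{lem:bound}
Every $[n,k,t,r]$ functional batch code satisfies
\begin{equation}\label{eq:ball}
t(2^k-1)\le\sum_{j=1}^r\binom nj .
\end{equation}
If equality holds, then
\begin{itemize}
\item[(i)] no nonempty set $R$ with $|R|\le r$ has $s(R)=0$;
\item[(ii)] for each $v\ne0$ there are exactly $t$ sets $R$ with $|R|\le r$ and $s(R)=v$, and they are pairwise disjoint.
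\end{itemize}
\end{lemma}
\begin{proof}
The batch $(v,\ldots,v)$ provides $t$ disjoint nonempty sets of size at most $r$ with sum $v$. Different vectors $v$ give different sets. Equality means that there are no other nonempty sets of size at most $r$.
\end{proof}

\begin{definition}
An $[n,k,t,r]$ functional batch code is \emph{perfect} if equality holds in~(\ref{eq:ball}).
\end{definition}

For $t=1$, the code is perfect exactly when $\bldG$ is a parity-check matrix of a perfect $r$-error-correcting code. For $r=1$, it is perfect exactly when $\bldG$ consists of $t$ copies of each nonzero vector. The remaining cases are restricted as follows.

\begin{theorem}\label{thm:necessary}
Suppose that $\bldG$ generates a perfect $[n,k,t,r]$ functional batch code with $t,r\ge2$. Then $r=2$, and up to the order of the columns $\bldG=\bldG_D$, where $0\in D$ and one of the following holds:
\begin{itemize}
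\item[(a)] $D=V$ and $t=2^{k-1}$;
\item[(b)] $|D|=N-1$ and $t=2^{k-1}-1$;
\item[(c)] $k$ is even, $D$ is a Hadamard difference set, $n=2^{k-1}\pm2^{k/2-1}-1$ and $t=2^{k-3}\pm2^{k/2-2}$, with the same sign in both.
\end{itemize}
\end{theorem}
\begin{proof}
By (i), the first column is nonzero. By (ii), it equals $s(R)$ for some $R$ with $1\notin R$ and $|R|\le r$. The set $Z=R\cup\{1\}$ has sum zero, so $|Z|=r+1$ by~(i).

Assume that $r\ge3$. Split $Z$ into parts $A$ and $B$ of sizes $2$ and $r-1$, so that $s(A)=s(B)$. If there is an index $j\notin Z$, then $A\cup\{j\}$ and $B\cup\{j\}$ are distinct intersecting sets of size at most $r$ with the same sum. This contradicts (i) or (ii).

Hence $n=r+1\ge4$, and $[n]$ is the only nonempty set with sum zero. The query $s(\{1,2\})$ can then be recovered only from $\{1,2\}$ or its complement, and $s(\{1,3\})$ only from $\{1,3\}$ or its complement. Each of the first two sets meets each of the last two. This contradicts $t\ge2$.

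Therefore $r=2$. By (i), the columns are nonzero and distinct, so $\bldG=\bldG_D$ with $0\in D$. By (ii), $|M_v(D)|=t$ for all $v\ne0$. The cases $|D|=N$ and $|D|=N-1$ give (a) and (b). Otherwise Theorem~\ref{thm:mann} gives (c).
\end{proof}

For $r=2$, conditions (i) and (ii) say that the dual code is uniformly packed in the sense of~\cite{SZZ}, so the last step above is classical. It uses only batches of equal queries. The main task is to handle all the other batches.

\begin{example}\label{ex:four}
The zero set of $x_1x_2+x_3x_4$ gives
\[
\bldG_D={\small\begin{pmatrix}
1&0&0&0&1&1&0&0&1\\
0&1&0&0&0&0&1&1&1\\
0&0&1&0&1&0&1&0&1\\
0&0&0&1&0&1&0&1&1
\end{pmatrix}} .
\]
This is a perfect $[9,4,3,2]$ code. In fact, every Hadamard difference set $D\subseteq\ff_2^4$ of size $10$ serves every batch of three queries.

To see this, note that for distinct queries $a,b$, the four cosets of $\langle a,b\rangle$ contain $10$ points of $D$ and $9$ pairs of such points. So they meet $D$ in $3,3,3,1$ or in $4,2,2,2$ points.

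Suppose that the second pattern occurs for two queries $a,b$ of the batch. Then some $a$-pair in $D$ meets no $b$-pair in $D$. Choose it first, then a pair for the third query, and finally a $b$-pair. At each step at most two of the three options are blocked.

If the second pattern does not occur, then each chosen pair blocks at most one option for each other query, and a greedy choice succeeds.
\end{example}

\section{Existence of perfect codes}

We prove a general statement about sets in which all differences occur about equally often.

\begin{definition}
A set $D\subseteq V$ of density $\rho$ is \emph{$\eps$-uniform} if
\[
\bigl|\,|M_v(D)|-\rho^2N/2\,\bigr|\le\eps N\qquad\text{for all }v\ne0 .
\]
For distinct nonzero $a,b$, an \emph{$(a,b)$-switch} is a coset of $\langle a,b\rangle$ that contains a pair from $M_b(D)$ but is not contained in $D$. The set $D$ is \emph{$(\delta,\eps)$-good} if it is $\eps$-uniform, $\delta\le\rho\le1-\delta$, and there are at least $\delta N$ $(a,b)$-switches for all distinct nonzero $a,b$.
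\end{definition}

An $(a,b)$-switch contains at most one pair from $M_a(D)$. It therefore lets us gain a $b$-pair at the cost of at most one $a$-pair.

\begin{theorem}\label{thm:good}
For every $\delta>0$ there are $\eps>0$ and $k_1$ such that, for $k\ge k_1$, every $(\delta,\eps)$-good set $D\subseteq\ff_2^k$ serves every batch of $\tau(D)$ queries.
\end{theorem}

The proof chooses a subspace $W$ of bounded size and shares its cosets at random among the queries in $W$. If few queries lie outside $W$, we do this without losing a single pair, and then correct the result with switches. If many queries lie outside $W$, they need less than their share of the cosets, and the surplus covers all errors. Cosets of the span of a few differences were used for the simplex code by Kov\'acs~\cite{Kovacs}. The random reserve in Lemma~\ref{lem:spread} is the sampling trick of~\cite{MPS}.

Until the end of the proof, $D$ is $(\delta,\eps)$-good with $\eps\le\delta^2/4$, and $t=\tau(D)$. Thus
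\begin{equation}\label{eq:t}
\delta^2N/4\le t\le N/2 .
\end{equation}
We fix a batch $(v_1,\ldots,v_t)$ and write $m_v$ for the number of times that $v$ occurs in it.

We will give the cosets of $W$ independent random labels, each point carrying the label of its coset. Let $\mathcal F$ be a family of disjoint nonempty subsets of $V$, and let $X$ count the members of $\mathcal F$ all of whose points carry a given label. Relabelling one of the $N/|W|$ cosets changes $X$ by at most $|W|$. By the bounded differences inequality~\cite{McD},
\begin{equation}\label{eq:conc}
\Pr\bigl(|X-\ee X|>N^{2/3}\bigr)\le2\exp\bigl(-2N^{1/3}/|W|\bigr) .
\end{equation}
Each of the next two proofs uses at most $2N$ counts of this kind. We call a labelling \emph{typical} if all of them are within $N^{2/3}$ of their means. For bounded $|W|$ and large $k$, a labelling is typical with probability greater than $1-1/N$.

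\begin{lemma}\label{lem:concentrated}
Let $0<p\le1$, $w\ge1$ and $\gamma=\delta p^2/4$, and let $k$ be sufficiently large in terms of $\delta,p,w$. Suppose that $W$ is a subspace with $|W|\le w$, that $m_a\ge pt$ for some $a\in W$, and that at most $\gamma t$ queries of the batch lie outside $W$. Then $D$ serves the batch.
\end{lemma}
\begin{proof}
Put $W'=W\setminus\{0,a\}$. Give each coset of $W$ the label $b\in W'$ with probability
\[
p_b=\max\{m_b/t-\gamma/|W|,\,0\},
\]
and the label $a$ with the remaining probability $p_a\ge m_a/t\ge p$.

For each nonzero $b\in W$, fix in advance exactly $t$ pairs from $M_b(D)$. Each of them lies in a single coset of $W$. Select those that lie in cosets labelled $b$, and let $X_b$ be their number. All selected pairs are disjoint, and $\ee X_b=p_bt$.

The total $X=\sum_bX_b$ is an integer in $[0,N]$ with mean exactly $t$. Hence $t\le t-1+N\Pr(X\ge t)$, that is, $\Pr(X\ge t)\ge1/N$.

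Let $Z$ be the union of the cosets labelled $a$. For $b\notin\{0,a\}$, let $Y_b$ be the number of $(a,b)$-switches contained in $Z$. Since $a\in W$, such a switch meets at most two cosets of $W$, so $\ee Y_b\ge p^2\delta N=4\gamma N$.

Fix a labelling that has $X\ge t$ and is typical for all $X_b$ and $Y_b$. By~(\ref{eq:t}), and since $X_b=0$ when $p_b=0$, for large $k$ we have
\[
m_b-2\gamma t/|W|\le X_b\le m_b\quad(b\in W'),\qquad Y_b>3\gamma N\quad(b\ne0,a).
\]
Assign the selected $b$-pairs, $b\in W'$, to queries equal to $b$. Let $h$ be the number of queries different from $a$ that still have no pair. Then
\[
h\le\gamma t+2\gamma t\le3\gamma N/2,\qquad X_a\ge t-\sum_{b\in W'}X_b=m_a+h .
\]

For each of these $h$ queries $b$ in turn, choose an $(a,b)$-switch inside $Z$ that is disjoint from the switches chosen earlier. An earlier switch is a union of two $a$-pairs, so it meets at most two cosets of $\langle a,b\rangle$. As $Y_b>2h$, the choice is always possible.

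A selected pair that meets a chosen switch is an $a$-pair, because the switch lies in $Z$. It is therefore contained in the switch, and the switch contains at most one such pair. Discard this pair, if there is one, and assign to the query $b$ a pair from $M_b(D)$ inside the switch. At least $X_a-h\ge m_a$ selected $a$-pairs remain, and they serve the queries equal to $a$.
\end{proof}

\begin{lemma}\label{lem:spread}
For every $0<\gamma\le1$ there is $\xi=\xi(\delta,\gamma)\in(0,1)$ with the following property. Let $\eps\le\xi$ and $w\ge1$, and let $k$ be sufficiently large in terms of $\delta,\gamma,w$. Suppose that $W$ is a subspace with $|W|\le w$, that at least $\gamma t$ queries of the batch lie outside $W$, and that each coset of $W$ other than $W$ contains at most $\xi t$ of them. Then $D$ serves the batch.
\end{lemma}
\begin{proof}
Put $\beta=\delta\gamma/4$ and $\eta=\beta^2/10$. Take $\zeta$ from Theorem~\ref{thm:ps} for this $\eta$, and set
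\[
\xi=\min\{\zeta\beta^2,\ \eta\beta^6\delta^2/2\} .
\]
Let $I=\{i\in[t]:v_i\notin W\}$, write $|I|=\mu t$, and put $q=\mu-2\beta$ and $\Delta=q^2t$. Since $\mu\ge\gamma$ and the density $\rho$ of $D$ is at most $1-\delta$, we have $q-\rho\mu\ge\delta\mu-2\beta\ge2\beta$. In particular $q\ge2\beta$. Together with~(\ref{eq:t}), this gives
\begin{equation}\label{eq:gap}
\Delta-q\rho|I|\ge4\beta^2t,\qquad\Delta\ge4\beta^2t\ge\beta^2\delta^2N .
\end{equation}

Give each coset of $W$ the label $a\in W\setminus\{0\}$ with probability $m_a/t+\beta/|W|$, the label \emph{main} with probability $q$, and the label \emph{reserve} with the remaining probability, which is at least $\beta$. Let $U$ and $Z$ be the sets of points of $D$ labelled main and reserve, respectively.

For $v\notin W$, the two points of a $v$-pair have independent labels. So, for large $k$, a typical labelling has these two properties:
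\begin{itemize}
\item for each nonzero $a\in W$, at least $m_a$ pairs from $M_a(D)$ lie in cosets labelled $a$;
\item for each $v\notin W$, we have $|M_v(U)|\ge\Delta-N^{2/3}$ and $|M_v(Z)|\ge\beta^2t/2$.
\end{itemize}
The first property serves the queries in $W$ without touching $U$ or $Z$.

Next, we bound the load on the points of $U$. For $x\in V$, let
\[
L(x)=|\{i\in I:x+v_i\in D\}|,\qquad L_U(x)=|\{i\in I:x+v_i\in U\}| .
\]
The average of $L$ over $V$ is $\rho|I|$. At most $\xi t^2$ ordered pairs $(i,j)\in I^2$ have $v_i=v_j$. For the other pairs, $|(D+v_i)\cap(D+v_j)|\le(\rho^2+2\eps)N$. Therefore
\[
\sum_{x\in V}\bigl(L(x)-\rho|I|\bigr)^2=\sum_{i,j\in I}\bigl(|(D+v_i)\cap(D+v_j)|-\rho^2N\bigr)\le3\xi t^2N .
\]
The variable $L_U(x)$ has mean $qL(x)$. It is a weighted sum of independent indicators, one for each coset of $W$. By hypothesis, the weights are at most $\xi t$, and their sum is at most $t$. So its variance is at most $\xi t^2$, and
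\[
\ee\sum_{x\in V}\bigl(L_U(x)-q\rho|I|\bigr)^2\le4\xi t^2N .
\]
By Markov's inequality, we can fix a typical labelling for which this sum is at most $8\xi t^2N$. By~(\ref{eq:gap}), the set $B=\{x\in V:L_U(x)>\Delta\}$ then satisfies
\[
|B|\le\xi N/\beta^4\le\eta\Delta/2 .
\]

Each point of $B$ lies in only one $v_i$-pair. Hence, for large $k$, we can choose $\lceil(1-\eta)\Delta\rceil\le\Delta$ pairs $P\in M_{v_i}(U\setminus B)$ for each $i\in I$. The triples $\{i\}\cup P$ form a $3$-uniform hypergraph on the disjoint union of $I$ and $U\setminus B$. An index $i$ has degree at most $\Delta$, and a point $x$ has degree at most $L_U(x)\le\Delta$. Two points $x,y$ lie together in at most $\xi t\le\zeta\Delta$ edges. Any other two vertices lie together in at most one edge.

By Theorem~\ref{thm:ps}, the hypergraph has a matching with at least
\[
\frac{1-\eta}{1+\eta}\,|I|\ge|I|-2\eta t
\]
edges. It serves all but at most $2\eta t=\beta^2t/5$ of the queries in $I$ inside $U$.

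We serve the remaining queries greedily inside $Z$. Each of them has at least $\beta^2t/2$ options there, and the earlier choices block at most $2\beta^2t/5$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
Set
\[
p=\xi(\delta,1),\quad\gamma=\delta p^2/4,\quad\xi=\xi(\delta,\gamma),\quad w=2^{1+1/\xi},\quad\eps=\min\{p,\xi,\delta^2/4\} .
\]
These numbers depend only on $\delta$. If no query occurs more than $pt$ times, apply Lemma~\ref{lem:spread} with $W=\{0\}$ and with $1$ in place of $\gamma$.

Otherwise, take $a$ with $m_a>pt$ and start with $W=\{0,a\}$. As long as some coset $C\ne W$ contains more than $\xi t$ queries, replace $W$ by the subspace $W\cup C$. Each step brings more than $\xi t$ new queries into $W$, so the process ends with $|W|\le w$. If at most $\gamma t$ queries lie outside the final $W$, apply Lemma~\ref{lem:concentrated}. If not, apply Lemma~\ref{lem:spread}.
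\end{proof}

Above density $1/3$, the condition on switches follows from uniformity.

\begin{corollary}\label{cor:third}
For every $\delta>0$ there is $\eps>0$ such that, for all sufficiently large $k$, every $\eps$-uniform set $D\subseteq\ff_2^k$ of density $\rho\in[1/3+\delta,\,1-\delta]$ serves every batch of $\tau(D)$ queries.
\end{corollary}
\begin{proof}
Fix distinct nonzero $a,b$, and let $f$ be the number of cosets of $\langle a,b\rangle$ contained in $D$. The number of $(a,b)$-switches is $|M_b(D)|-2f$.

For $j=0,1,2,3,4$, the expression $\binom j2-j+1$ takes the values $1,0,0,1,3$. Summing it over all cosets $K$, with $j=|K\cap D|$, gives
\[
3f\le|M_a(D)|+|M_b(D)|+|M_{a+b}(D)|-|D|+N/4\le\bigl(\tfrac32\rho^2-\rho+\tfrac14+3\eps\bigr)N .
\]
Thus the number of switches is at least
\[
\Bigl(\frac{(1-\rho)(3\rho-1)}6-3\eps\Bigr)N\ge\Bigl(\frac{\delta^2}2-3\eps\Bigr)N .
\]
For $\eps\le\delta^2/12$, the set $D$ is $(\delta^2/4,\eps)$-good, and Theorem~\ref{thm:good} applies.
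\end{proof}

\begin{example}
The constant $1/3$ cannot be lowered. Fix $0<\rho<1/3$, a small $\eps>0$, and distinct nonzero $a,b$. Independently for each coset of $\langle a,b\rangle$, put into $D$ all four of its points with probability $\rho^2-\eps$, one uniformly chosen point with probability $4(\rho-\rho^2+\eps)$, and no point otherwise. The last probability is $(1-\rho)(1-3\rho)-3\eps>0$.

By Hoeffding's inequality, with high probability $D$ has density $\rho+o(1)$, and $|M_v(D)|=(\rho^2/2+o(1))N$ for all $v\notin\langle a,b\rangle$. The other three queries have the same number $((\rho^2-\eps)/2+o(1))N$ of pairs. So $D$ is $\eps$-uniform and $\tau(D)=|M_a(D)|$. However, every $b$-pair in $D$ meets two $a$-pairs in $D$. Hence $D$ does not serve $\tau(D)-1$ copies of $a$ together with one copy of $b$.
\end{example}

We can now prove the converse of Theorem~\ref{thm:necessary}.

\begin{theorem}\label{thm:main}
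There is an absolute constant $k_0$ such that the following holds. Let $0\in D\subseteq\ff_2^k$, and let $D$ and $t\ge2$ be as in Theorem~\ref{thm:necessary}. Then $\bldG_D$ generates a perfect $[|D|-1,k,t,2]$ functional batch code in cases (a) and (b), and in case (c) provided that $k=4$ or $k\ge k_0$. Consequently, for $k\ge k_0$ and $t,r\ge2$, the perfect codes are exactly those listed in Theorem~\ref{thm:necessary}.
\end{theorem}
\begin{proof}
In all three cases $\binom{|D|}2=t(N-1)$, which is equality in~(\ref{eq:ball}). It remains to verify the batch property.

In case (c), the density is $\rho=1/2+1/(4u)$, and $\rho^2N/2=u(u+1)/2+1/8$. So $D$ is $1/(8N)$-uniform and $\tau(D)=t$. For large $k$, Corollary~\ref{cor:third} applies with $\delta=1/10$. For $k=4$, see Example~\ref{ex:four}.

Case (a) is the known consequence of Theorem~\ref{thm:bgs}; see~\cite[Theorem~1.1]{EZ}.

In case (b), let $D=V\setminus\{z\}$, and let $y$ be the sum of the $t=N/2-1$ queries. If $y\ne0$, apply Theorem~\ref{thm:bgs} to $(y,v_1,\ldots,v_t)$, and translate the solution so that the first pair contains $z$. The other pairs then lie in $D$.

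If $y=0$, then not all queries equal $z$, because $t$ is odd. Say $v_1\ne z$. Apply Theorem~\ref{thm:bgs} to $(v_1+z,z,v_2,\ldots,v_t)$, and translate the solution so that the first pair is $\{v_1,z\}$. Recover $v_1$ from the single column $v_1$, and $v_2,\ldots,v_t$ from their pairs.
\end{proof}

\begin{corollary}\label{cor:length}
For all even $k\ge k_0$,
\[
n_{\min}\bigl(k,\;2^{k-3}\pm2^{k/2-2},\;2\bigr)=2^{k-1}\pm2^{k/2-1}-1 .
\]
The codes of this length are exactly those whose columns, together with $0$, form the support of a bent function of the corresponding weight.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:bound}, no shorter code exists, and every code of this length is perfect. Now apply Theorems~\ref{thm:necessary} and~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:good} also shows that~(\ref{eq:ball}) is close to the truth for other values of $t$, and for odd $k$. In the next statement, \cite{MPS} would give the error term $O(2^{15k/16})$.

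\begin{corollary}
Fix $\delta>0$. For $\delta2^k\le t\le(1/2-\delta)2^k$ and $k\to\infty$,
\[
n_{\min}(k,t,2)=\sqrt{2^{k+1}t}+O_\delta\bigl(\sqrt{k2^k}\bigr) .
\]
\end{corollary}
\begin{proof}
The lower bound follows from~(\ref{eq:ball}), which reads $n(n+1)\ge2t(N-1)$.

For the upper bound, include each point in $D$ independently with probability $\pi=\sqrt{2t/N}+\sqrt{k/(2\delta N)}$. This probability is bounded away from $0$ and $1$. The size of $D$, each $|M_v(D)|$, and each number of $(a,b)$-switches are binomial variables, with means $\pi N$, $\pi^2N/2$ and $\pi^2(1-\pi^2)N/2$, respectively. By Hoeffding's inequality and a union bound, with high probability all of them are within $\sqrt{kN}$ of their means.

Such a set $D$ is $(\delta',o(1))$-good for some $\delta'>0$ depending only on $\delta$, and $\tau(D)\ge\pi^2N/2-\sqrt{kN}\ge t$. Translate $D$ so that it contains $0$, and apply Theorem~\ref{thm:good}.
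\end{proof}

\section{Numerical results}

Table~\ref{tab:bounds} evaluates the lower bounds at the first parameters in case (c) of Theorem~\ref{thm:necessary}. Along this family, (\ref{eq:ohrs}) is asymptotic to $\frac3{32}2^k$ and (\ref{eq:krs}) to $\frac142^k$, while the minimum length is asymptotic to $\frac122^k$ by Corollary~\ref{cor:length}. The last column is attained for $k=4$ by Example~\ref{ex:four}. In the other rows we claim it only as a lower bound.

\begin{table}[h!]
\small\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & $t$ & Bound (\ref{eq:ohrs}) & Bound (\ref{eq:krs}) & Bound (\ref{eq:ball})\\
\hline
4 & 3 & 7 & 6 & 9\\ \hline
6 & 6 & 15 & 12 & 27\\ \hline
6 & 10 & 18 & 20 & 35\\ \hline
8 & 28 & 43 & 56 & 119\\ \hline
8 & 36 & 49 & 72 & 135\\ \hline
10 & 120 & 134 & 240 & 495\\ \hline
10 & 136 & 146 & 272 & 527\\ \hline
\end{tabular}
\caption{Lower bounds on $n_{\min}(k,t,2)$ at the parameters of bent functions.}
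\label{tab:bounds}
\end{table}

\section{Conclusions}

We determined the perfect binary functional batch codes of all sufficiently large dimensions. For $t,r\ge2$, they are the simplex codes, the once-punctured simplex codes, and the codes of bent functions, all with locality two. No other perfect code with $t,r\ge2$ exists in any dimension. It remains open whether every bent function gives a perfect code in the finitely many even dimensions $6\le k<k_0$.

\begin{thebibliography}{99}\small
\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Batch codes and their applications,'' in \emph{Proc. 36th ACM STOC}, 2004.
\bibitem{ZEY} Y.~Zhang, T.~Etzion, and E.~Yaakobi, ``Bounds on the length of functional PIR and batch codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp.~4917--4934, 2020.
\bibitem{OHRS} K.~Oksner, H.~D.~L. Hollmann, A.-E. Riet, and V.~Skachek, ``On the minimum length of functional batch codes with small recovery sets,'' arXiv:2601.12302, 2026.
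\bibitem{HKRS} H.~D.~L. Hollmann, K.~Khathuria, A.-E. Riet, and V.~Skachek, ``On some batch code properties of the simplex code,'' \emph{Des. Codes Cryptogr.}, vol.~91, pp.~1595--1605, 2023.
\bibitem{Z} A.~L. Zabokritskiy (Yohananov), ``A proof of the Balister--Gy\H{o}ri--Schelp conjecture on perfect matchings with prescribed differences,'' arXiv:2611.32557, 2026.
\bibitem{BGS} P.~N. Balister, E.~Gy\H{o}ri, and R.~H. Schelp, ``Coloring vertices and edges of a graph by nonempty subsets of a set,'' \emph{European J. Combin.}, vol.~32, pp.~533--537, 2011.
\bibitem{EZ} I.~B. Essayag and A.~L. Zabokritskiy (Yohananov), ``The functional batch conjecture and its extension to all finite fields,'' arXiv:2611.34382, 2026.
\bibitem{Dillon} J.~F. Dillon, \emph{Elementary Hadamard Difference Sets}. PhD thesis, University of Maryland, 1974.
\bibitem{Rothaus} O.~S. Rothaus, ``On `bent' functions,'' \emph{J. Combin. Theory Ser.~A}, vol.~20, pp.~300--305, 1976.
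\bibitem{KRS} A.~B. K{\i}l{\i}\c{c}, A.~Ravagnani, and F.~Salizzoni, ``The length of functional batch and PIR codes,'' arXiv:2508.02586, 2025.
\bibitem{MPS} D.~Munh\'a Correia, A.~Pokrovskiy, and B.~Sudakov, ``Short proofs of rainbow matching results,'' arXiv:2108.07734, 2021.
\bibitem{GRWW} P.~Gao, R.~Ramadurai, I.~M. Wanless, and N.~Wormald, ``Full rainbow matchings in graphs and hypergraphs,'' \emph{Combin. Probab. Comput.}, vol.~30, 2021.
\bibitem{LR} J.~Lember and A.-E. Riet, ``Equal requests are asymptotically hardest for data recovery,'' arXiv:2405.02107, 2024.
\bibitem{Mann} H.~B. Mann, ``Difference sets in elementary abelian groups,'' \emph{Illinois J. Math.}, vol.~9, pp.~212--219, 1965.
\bibitem{PS} N.~Pippenger and J.~Spencer, ``Asymptotic behavior of the chromatic index for hypergraphs,'' \emph{J. Combin. Theory Ser.~A}, vol.~51, pp.~24--42, 1989.
\bibitem{Kahn} J.~Kahn, ``Asymptotically good list-colorings,'' \emph{J. Combin. Theory Ser.~A}, vol.~73, pp.~1--59, 1996.
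\bibitem{SZZ} N.~V. Semakov, V.~A. Zinoviev, and G.~V. Zaitsev, ``Uniformly packed codes,'' \emph{Probl. Peredachi Inf.}, vol.~7, no.~1, pp.~38--50, 1971.
\bibitem{Kovacs} B.~Kov\'acs, ``Finding a perfect matching of $\ff_2^n$ with prescribed differences,'' arXiv:2310.17433, 2023.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, pp.~148--188, Cambridge University Press, 1989.
\end{thebibliography}

\end{document}
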